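\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\blank}{\flat}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\pl}[1]{\mbox{\textit{Player}~$#1$}}
\newcommand{\upcoup}{\mbox{$\mathrm{UP}\cap\textup{co-}\mathrm{UP}$}}

\title{A short proof of determinacy for tree games\\
with game automata objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Mio's \emph{tree games} a play can split into independent threads, and
it may happen that neither player has a deterministic winning strategy.
Przyby\l{}ko proved that a non-stochastic tree game whose winning set is
given by a \emph{game automaton} is determined under deterministic finite
memory strategies, and that on finite arenas the winner can be decided in
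\upcoup.

We give a short proof of this theorem. It uses a parity game defined by two
rules, whose winner also wins the tree game by copying moves. The only
external results are the two classical theorems on parity games that the
original proof uses too.
\end{abstract}

\section{Introduction}

Mio introduced tree games to give a game semantics to the probabilistic
$\mu$-calculus with independent product \cite{MioThesis,Mio}. Besides the
vertices of the two players, their arenas have \emph{branching vertices},
from which the game continues in all successors at once. The outcome is
therefore a tree. A player who moves in one thread does not see the other
threads, and so even simple regular winning sets give games that are not
determined under deterministic strategies (see \cite{Prz}, and
\cite{PS,PrzThesis} for the later study of general regular objectives).

Przyby\l{}ko \cite[Theorem~1]{Prz} showed that determinacy does hold for
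winning sets given by \emph{game automata} \cite{DFM,FMS}. His proof is a
reduction to a parity game in which one move stands both for a move in the
arena and for a move of the automaton. These two moves may belong to
different players. To merge them, the construction consults the set of
states that accept the blank tree, and carries a three-valued flag that
records whether someone has already won. Further sub-games are added to
avoid computing that set. Correctness is then proved by a nested case
analysis that tracks a losing path through the construction.

\paragraph{Our contribution.}
We keep the two moves separate, and we treat the blank symbol as one more
vertex of the arena. The acceptance game on any play is then just the
product game with the arena moves fixed in advance, so a winning strategy
can be copied from the latter to the former. The set of states accepting
the blank tree, the flag, the added sub-games, the translation of automata
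into transducers and the case analysis all become unnecessary. We obtain the
full theorem, including infinite arenas and finite memory. The reduction in
\cite{Prz} also allows a silent label $\#$ on the players' vertices. The
theorem does not need this, but we recover it as well.

The theorem and the plan of reducing to a product parity game are due to
Przyby\l{}ko. The view of a play as the board of a second, inner game comes
from Mio's meta-parity games \cite{Mio}. Products in which an arena and an
automaton move in turn are standard for word automata (see, e.g.,
\cite[Definition~1]{BL}). That the state of a game automaton at a node
depends only on the path to that node is noted in \cite[Section~3]{FMS}.
To our recollection, the thesis \cite{PrzThesis} also reduces stochastic
games with game automata objectives to meta-parity games. We have not been
able to consult its text, so the comparison above is with \cite{Prz}. No
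result about meta-parity games is used here.

\paragraph{Outline.}
Section~\ref{s:def} fixes the notation. Section~\ref{s:main} states the
theorem and explains the idea, and Section~\ref{s:red} contains the proof.
Silent labels are treated in Section~\ref{s:sharp}, and
Section~\ref{s:end} concludes.

\section{Basic definitions}
\label{s:def}

\paragraph{Labelled tree.}
Let $\Gamma$ be a finite alphabet containing the \emph{blank} symbol
$\blank$. A tree is a map from the set of \emph{nodes} $2^*=\{0,1\}^*$ to
$\Gamma$ in which the children of blank nodes are blank.

\paragraph{Parity game.}
A parity game is a directed graph without dead ends, with an initial
position, an owner (\pl0 or \pl1) for each position, and a rank in
$\mathbb N$ for each position. Only finitely many ranks occur. Parallel
edges are allowed; merging them changes nothing. The owner of the current
position picks the next edge, and \pl{i} wins an infinite play if the least
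rank seen infinitely often is congruent to $i$ modulo~$2$. A
\emph{positional} strategy picks one fixed edge at each position of its
player. We use two classical results.

\begin{fact}[\cite{EJ,Mos}; see also \cite{Zie}]
\label{f:det}
In every parity game, finite or infinite, one of the players has a
positional winning strategy.
\end{fact}

\begin{fact}[\cite{Jur}]
\label{f:up}
Deciding the winner of a finite parity game is in \upcoup.
\end{fact}

\paragraph{Tree game.}
All tree games in this paper are non-stochastic. A tree game $G$ has a
possibly infinite set of vertices
$V=V_0\uplus V_1\uplus V_{\mathcal B}$, an initial vertex $v_I$, a
labelling $\lambda\colon V\to\Gamma\smallsetminus\{\blank\}$, and a set of
trees $L$, the \emph{winning set}. \pl{i} owns the vertices in $V_i$, and
those in $V_{\mathcal B}$ are branching. Each vertex $v$ has two successors
$v0$ and $v1$. The \emph{unfolding} $t_G\colon 2^*\to V$ is given by
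$t_G(\varepsilon)=v_I$ and $t_G(ud)=t_G(u)d$.

We regard $\blank$ as an additional vertex with $\lambda(\blank)=\blank$,
and list the pairs of children that a vertex may have in a play:
\[
S(v):=\begin{cases}
\{(v0,\blank),\ (\blank,v1)\} & \text{if } v\in V_0\cup V_1,\\
\{(v0,v1)\} & \text{if } v\in V_{\mathcal B},\\
\{(\blank,\blank)\} & \text{if } v=\blank.
\end{cases}
\]
A \emph{pre-play} is a map $t\colon 2^*\to V\cup\{\blank\}$ with
$t(\varepsilon)=v_I$ and $(t(u0),t(u1))\in S(t(u))$ for all $u$. Its
\emph{play} is the tree $\lambda\circ t$. Note that if $t(u)\neq\blank$,
then $t$ agrees with $t_G$ on $u$ and on all ancestors of~$u$.

A \emph{deterministic strategy} of \pl{i} is a map
$\sigma\colon 2^*\to\{0,1\}$. A pre-play $t$ \emph{follows} $\sigma$ if
$t(u\,\sigma(u))\ne\blank$ whenever $t(u)\in V_i$. Given one strategy for
each player, exactly one pre-play follows both. A strategy of \pl0
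(resp.\ \pl1) is \emph{winning} if $\lambda\circ t\in L$
(resp.\ $\lambda\circ t\notin L$) for every pre-play $t$ that follows it.
So at most one player has a winning strategy. If one does, the game is
\emph{determined under deterministic strategies}; for the payoff $\chi_L$
this is the equality $\sup\inf=\inf\sup$ of \cite{Prz}.

A strategy $\sigma$ has \emph{memory} $M$ if there is a map
$\rho\colon 2^*\to M$ such that $\sigma(u)$, $\rho(u0)$ and $\rho(u1)$
depend only on the pair $(t_G(u),\rho(u))$.

\paragraph{Game automaton.}
A game automaton $A=\langle\Gamma,Q,q_I,\delta,\rank\rangle$ has a finite
set of states $Q$, an initial state $q_I$, ranks
$\rank\colon Q\to\mathbb N$, and for each $q\in Q$ and $a\in\Gamma$ a
transition $\delta(q,a)$ of the form
\[
(0,p),\qquad (1,p),\qquad (0,p)\lor(1,r)\qquad\text{or}\qquad
(0,p)\land(1,r),\qquad\text{where } p,r\in Q.
\]
The pairs occurring in a transition are its \emph{atoms}. \pl1 owns the
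conjunctions and \pl0 owns the other transitions. A transition has at most
one atom in each direction $d$. We write $\delta_d(q,a)$ for the state in
that atom, and put $\delta_d(q,a):=q$ if there is none.

The \emph{acceptance game} $G(A,s)$ on a tree $s$ is the parity game with
positions $(u,q)\in 2^*\times Q$, of rank $\rank(q)$, that starts in
$(\varepsilon,q_I)$. At $(u,q)$ the owner of $\delta(q,s(u))$ picks one of
its atoms $(d,p)$, and the game moves to $(ud,p)$.\footnote{This is the
usual acceptance game of an alternating automaton, as in \cite{Prz}, with
the forced moves out of atoms contracted.} The language $L(A)$ consists of
the trees $s$ for which \pl0 has a winning strategy in $G(A,s)$.

\section{Determinacy under deterministic strategies}
\label{s:main}

\begin{thm}[Przyby\l{}ko \cite{Prz}]
\label{t:main}
Let $G$ be a non-stochastic tree game with winning set $L(A)$, where $A$ is
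a game automaton with set of states $Q$. Then one of the players has a
deterministic winning strategy with memory $Q$. Given $A$ and a finite
arena, deciding which player it is belongs to \upcoup.
\end{thm}

The theorem follows from Lemma~\ref{l:copy} in the next section. There we
define a parity game $H$, computable in polynomial time when $V$ is finite,
and show that a player with a positional winning strategy in $H$ wins $G$
with memory $Q$. By Fact~\ref{f:det} there is such a player, which gives
determinacy. Since the players cannot both win $G$, the games $G$ and $H$
have the same winner. Fact~\ref{f:up} then gives the complexity bound, as
UP and co-UP are closed under polynomial time many-one reductions.

The idea is as follows. The game $H$ builds a play only along the branch
that the automaton is inspecting. A positional strategy in $H$ recommends a
move for each vertex \emph{and each state}, while a strategy in $G$ must
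commit to a single move at each node. A general alternating automaton can
reach one node in several states, and the recommendations for these states
may conflict. A game automaton can reach a non-blank node in only one state,
and this state can be read off the unfolding before any move is made. So
each node gets one recommendation, and the player simply takes it.

\section{Reduction to parity games}
\label{s:red}

The game $H$ starts in $(v_I,q_I)$. For $v\in V\cup\{\blank\}$ and $q\in Q$
it has the following positions and moves.
\begin{itemize}
\item[(a)] At $(v,q)$, the owner of $v$ picks a pair $(w_0,w_1)\in S(v)$,
and the game moves to $(v,q,w_0,w_1)$.
\item[(b)] At $(v,q,w_0,w_1)$, the owner of $\delta(q,\lambda(v))$ picks one
of its atoms $(d,p)$, and the game moves to $(w_d,p)$.
\end{itemize}
Both $(v,q)$ and $(v,q,w_0,w_1)$ have rank $\rank(q)$. If $v$ is branching
or blank, move (a) is forced, and we assign it to \pl0. There are at most
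$3(|V|+1)|Q|$ positions, and for finite $V$ the game can clearly be written
down in polynomial time.

\begin{lemma}
\label{l:copy}
If \pl{i} has a positional winning strategy $f$ in $H$, then \pl{i} has a
winning strategy with memory $Q$ in $G$.
\end{lemma}

\begin{proof}
Run the automaton on the unfolding:
\begin{equation}
\label{e:run}
\rho(\varepsilon):=q_I,\qquad
\rho(ud):=\delta_d\bigl(\rho(u),\lambda(t_G(u))\bigr).
\end{equation}
If $t_G(u)\in V_i$, let $\sigma(u)$ be the direction of the non-blank member
of the pair that $f$ picks at $(t_G(u),\rho(u))$. Elsewhere let
$\sigma(u):=0$. The strategy $\sigma$ has memory $Q$.

Let $t$ be any pre-play that follows $\sigma$. It suffices to show that
\pl{i} wins $G(A,\lambda\circ t)$. A position $(u,q)$ of this game has the
same owner, and offers the same atoms, as the position
$(t(u),q,t(u0),t(u1))$ of $H$. Let \pl{i} pick the atom that $f$ picks
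there. Take any resulting play of $G(A,\lambda\circ t)$, and replace each of
its positions $(u,q)$ by the two positions
\[
\bigl(t(u),q\bigr),\qquad \bigl(t(u),q,t(u0),t(u1)\bigr).
\]
This gives a play of $H$ with the same sequence of ranks, each written
twice. We check that it follows~$f$; then \pl{i} wins both plays.

The moves (b) of \pl{i} follow $f$ by construction. In a move (a), \pl{i}
has a choice only if $t(u)\in V_i$. In that case $t$ agrees with $t_G$ on
the path from the root to $u$, so the states on this path obey
\eqref{e:run}, and $(t(u),q)=(t_G(u),\rho(u))$. As $t$ follows $\sigma$, the
pair $(t(u0),t(u1))$ is the one that $f$ picks at this position.
\end{proof}

This completes the proof of Theorem~\ref{t:main}.

\section{Games with $\#$-projections}
\label{s:sharp}

The reduction in \cite[Lemma~4]{Prz} is stated for a wider class of games.
Vertices in $V_0\cup V_1$ may carry a fresh label $\#\notin\Gamma$, and a
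play $s$ is won by \pl0 if its \emph{$\#$-projection} $\mathcal P_\#(s)$
belongs to $L(A)$. The projection contracts the finite maximal paths of
$\#$-nodes and replaces the infinite ones by blank trees.

We first spell this out for the play of a pre-play $t$. Add a dummy node
$\bot$ with $\bot0=\bot1=\bot$ and $t(\bot)=\blank$. The \emph{walk} from a
node $u$ moves to the unique non-blank child for as long as the current node
is labelled $\#$. Let $[u]$ be the node where the walk stops, and let
$[u]:=\bot$ if it never stops. Then
\[
\mathcal P_\#(\lambda\circ t)=\lambda\circ t\circ\tau,
\qquad\text{where}\quad
\tau(\varepsilon):=[\varepsilon],\quad \tau(xd):=[\tau(x)d].
\]

\begin{thm}
\label{t:sharp}
Let $A$ be a game automaton. Let $G$ be a non-stochastic tree game in which
$\#$ labels only vertices of $V_0\cup V_1$, and whose winning set consists
of the plays $s$ with $\mathcal P_\#(s)\in L(A)$. There is a parity game
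$H_\#$ with at most $3(|V|+1)|Q|$ positions, computable in polynomial time
for finite $V$, whose winner has a winning strategy with memory $Q$ in $G$.
Hence the conclusions of Theorem~\ref{t:main} hold for $G$.
\end{thm}

The one new issue is that an infinite $\#$-path must count as a blank tree.
We let the players jump to $\blank$ by mutual consent, and a player who
blocks the jump forever loses. This is a variant of the standard
claim-and-challenge device, which also appears in \cite{Prz}.

\begin{proof}
Let $N$ be an even number not smaller than any rank of $A$. For
$\lambda(v)\ne\#$ the game $H_\#$ has the moves (a) and (b) of $H$. For
$\lambda(v)=\#$ it has the following \emph{silent} positions instead.
\[
\begin{array}{l|l|l|l}
\text{position} & \text{owner} & \text{rank} & \text{successors}\\ \hline
(v,q) & \pl0 & N+1 & (v,q,\mathsf{offer}),\ (v,q,\mathsf{move})\\
(v,q,\mathsf{offer}) & \pl1 & N & (\blank,q),\ (v,q,\mathsf{move})\\
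(v,q,\mathsf{move}) & \text{the owner of } v & N+1 & (v0,q),\ (v1,q)
\end{array}
\]
So \pl0 may offer a jump to $(\blank,q)$, and \pl1 may accept it.

By Fact~\ref{f:det}, some \pl{i} has a positional winning strategy $f$ in
$H_\#$. Define $\rho$ and $\sigma$ as in Lemma~\ref{l:copy}, with
$\delta_d(q,\#):=q$; if $t_G(u)\in V_i$ is labelled $\#$, let $\sigma(u)$ be
the direction that $f$ picks at $(t_G(u),\rho(u),\mathsf{move})$. Fix a
pre-play $t$ that follows $\sigma$. Say that a finite play of $H_\#$
\emph{is at} $(u,q)$ if it follows $f$, ends in $(t(u),q)$, and satisfies
$q=\rho(u)$ unless $t(u)=\blank$.

\smallskip
\noindent\emph{Claim. A play at $(u,q)$ extends to a play at $([u],q)$ by
finitely many moves from silent positions.}

We may assume that $u$ is labelled $\#$. Let the opponent of \pl{i} pick
directions as in $t$, and consent to the jump (by offering or accepting it)
always if the walk from $u$ is infinite, and never if it is finite. Along
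the walk $\rho$ equals $q$, so $f$ also picks directions as in $t$. If the
walk is finite, there is no jump, and the play follows the walk to
$(t([u]),q)$. If the walk is infinite, the jump to
$(\blank,q)=(t([u]),q)$ must occur. Otherwise either $i=0$ and no further
offer is made, so the least recurring rank is $N+1$, or $i=1$ and an offer
is made at every step, so it is $N$. In both cases \pl{i} would lose a play
that follows $f$. This proves the claim.

\smallskip
In $G(A,\lambda\circ t\circ\tau)$, let \pl{i} pick at $(x,q)$ the atom that
$f$ picks at $(t(u),q,t(u0),t(u1))$, where $u=\tau(x)$. Let
$(x_n,q_n)_{n\ge0}$ be any resulting play, and put $u_n:=\tau(x_n)$. The
claim, applied at $(\varepsilon,q_I)$, gives a play of $H_\#$ at
$(u_0,q_0)$. Suppose that we have a play at $(u_n,q_n)$, and that
$x_{n+1}=x_nd$. Extend it by the pair $(t(u_n0),t(u_n1))$ and the atom
$(d,q_{n+1})$. Both moves follow $f$, as in Lemma~\ref{l:copy}, and by
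\eqref{e:run} the new play is at $(u_nd,q_{n+1})$. The claim extends it to a
play at $(u_{n+1},q_{n+1})$.

The limit is an infinite play that follows $f$, so \pl{i} wins it. Its ranks
are the numbers $\rank(q_n)$, each written twice, separated by finite blocks
of ranks that are at least $N$. These blocks do not affect the least
recurring rank, so \pl{i} also wins $(x_n,q_n)_{n\geq0}$. Thus $\sigma$ is
winning in $G$.
\end{proof}

\section{Conclusions and future work}
\label{s:end}

For game automata objectives, a non-stochastic tree game has the same winner
as the plain product of its arena with the automaton. The proof rests on one
property of the automaton: each transition sends at most one state in each
direction. This property is syntactic. It would be interesting to describe
all alternating tree automata for which the product preserves winning
strategies, as good-for-games automata do in the case of words \cite{BL}.

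\end{document}
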